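# LOCAL MAXIMA OF THE SEMI-NONPARAMETRIC LIKELIHOOD UNDER INTERVAL CENSORING: CONSISTENCY AND RATE RESULTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-nonparametric estimators model a density as the square of a polynomial of order $n$. Their theory concerns the global maximum of a non-concave likelihood, whereas algorithms deliver local maxima. In this paper I study all local maxima, in unrestricted polynomial coefficients, for the interval-censored mixed proportional hazard model. The Euclidean parameters are held fixed or searched globally. If the covariates are bounded, arbitrary local maxima give consistent survival probabilities as soon as $n\to\infty$, which is false for exactly observed durations. If, moreover, the covariate index is spread out and the unknown density is continuous and positive, the error is $O_p(n^{-1}+N^{-1/3})$ in a sample of size $N$. The term $n^{-1}$ is sharp: for $n=o(N^{1/4})$ it is attained in suitable designs depending on $n$, even without unobserved heterogeneity. With unbounded covariates, inconsistent local maxima can exist when $n$ grows logarithmically. Under an integrability condition a vanishing floor on the cell probabilities removes them. For finite-valued covariates I give an explicit order beyond which every local maximum is global, at any parameter value that ranks the observed frequencies correctly.

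## 1 INTRODUCTION

If $p$ is a polynomial of order $n$ with $\int_0^1p(u)^2du=1$, then $H_p(u)=\int_0^up(v)^2dv$ is a distribution function. Following Gallant and Nychka (1987), Bierens (2008) uses these semi-nonparametric (SNP) distribution functions to model unobserved heterogeneity in the interval-censored mixed proportional hazard (ICMPH) model. He proves that the global maximizer of the likelihood is consistent.

He also observes, in his Theorem 2, that a density has uncountably many square roots, because signs can be chosen freely. This has a computational consequence. For exactly observed data, each attainable pattern of signs of $p$ at the observations carries its own local maximum, and some of these maxima are inconsistent. Under interval censoring, however, the likelihood depends only on integrals of $p^2$, so that a root of $p$ can move through the data at a finite cost. Does the censoring make it safe to stop at an arbitrary local maximum?

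I will show that for bounded covariates it does, whatever the rate at which $n$ grows. If the covariate index is spread out and the true density is continuous and positive, the worst local maximum has error $O_p(n^{-1}+N^{-1/3})$. Once $n\ge N^{1/3}$ this is the cube-root rate familiar from unrestricted nonparametric estimation under interval censoring (Groeneboom and Wellner, 1992). Spurious maxima nevertheless exist. I will construct oscillating ones with error of order $1/n$ in a model whose true polynomial has order zero. For unbounded covariates the answer can be negative, but a small change in the likelihood restores it.

The asymptotic theory in Gallant and Nychka (1987), Fenton and Gallant (1996), Chen (2007) and Bierens (2008, 2014) requires a global or nearly global maximum over the sieve. I know of no guarantee for arbitrary local maxima of an SNP likelihood. The closest work lies in two other areas.

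Friedman, Sturmfels and Wiesmann (2025, Theorem 2.1) show that the likelihood of a discrete model whose probabilities are squared linear forms has, for generic data, exactly one critical point in each sign region. This is the counterpart of the case of exact observations.

In optimization, the SNP parametrization would be called a rank-one factorization of a semidefinite program. Boumal, Voroninski and Bandeira (2020) exclude spurious optima, for generic costs, when the rank is of the order of the square root of the number of constraints. Mei, Misiakiewicz, Montanari and Oliveira (2017) bound the relative loss at local maxima of MaxCut-type programs by $1/(\text{rank}-1)$. These results do not cover the present problem, where the rank is one. From the latter paper I take the idea of averaging the second-order condition over directions that represent a competing solution.

Section 2 defines the estimators, and Section 3 proves a finite-sample inequality on which the positive asymptotic results rest. Consistency is treated in Section 4, the rate in Section 5, and finite-valued covariates in Section 6. Section 7 lists what remains open. The longer proofs are in the Appendix. Throughout, $C$ and $c$ are positive constants that may change from line to line.

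## 2 THE SNP LIKELIHOOD AND ITS LOCAL MAXIMA

### 2.1 The Model

Individual $j=1,\dots,N$ has covariates $X_j$. His or her duration is only known to lie in the $Y_j$-th of $M+1$ fixed time intervals. For $\theta=(\alpha,\beta)$ with $\alpha_1<\dots<\alpha_M$, let

$$\mu_i(\theta,x)=\exp(-\exp(\alpha_i+\beta'x)),\quad i=1,\dots,M,\qquad \mu_0=1,\quad\mu_{M+1}=0.$$

The ICMPH model states that

$$P[Y_j>i\mid X_j]=H_0(\mu_i(\theta_0,X_j)),$$

where $H_0$ is a continuous distribution function on $[0,1]$. If the unobserved heterogeneity is $V\in(0,\infty)$, then $H_0(u)=E[u^V]$, which has a continuous positive density on $(0,1)$. The uniform distribution corresponds to $V=1$.

Each observation determines the interval $I_j(\theta)=[\mu_{Y_j}(\theta,X_j),\mu_{Y_j-1}(\theta,X_j)]$. Write $H(I)$ for the mass and $|I|$ for the length of an interval $I$, and define

$$\ell_\varepsilon(\theta,H)=\frac1N\sum_{j=1}^N\ln\big(H(I_j(\theta))+\varepsilon\big).\tag{1}$$

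The ordinary log-likelihood is the case $\varepsilon=0$. A positive $\varepsilon$ will be called a floor. The error of a fit is measured by

$$d_N(\theta,H)^2=\frac1N\sum_{j=1}^N\sum_{i=1}^M\big(H(\mu_i(\theta,X_j))-H_0(\mu_i(\theta_0,X_j))\big)^2 .$$

### 2.2 Local Sieve Estimators

Let $\mathcal P_n$ be the space of polynomials of degree at most $n$, with the inner product and norm of $L^2(0,1)$, and let $\mathcal S_n$ be its unit sphere. A *local maximum at $\theta$* is a local maximizer of $p\mapsto\ell_\varepsilon(\theta,H_p)$ on $\mathcal S_n$. The Legendre coefficients $\delta$ of Bierens (2008) are coordinates on an open hemisphere of $\mathcal S_n$, so every unconstrained local maximum in $\delta$ is of this kind. I do not impose his bounds on $\delta$ or his normalizing penalties on $H$. Where a normalization is needed it will be placed on $\theta$.

Given a parameter set $\Theta$, select for each $\theta\in\Theta$ any local maximum $p_\theta$. The selection may depend on the data in an arbitrary way. Let $\hat\theta$ maximize $\ell_\varepsilon(\theta,H_{p_\theta})$ over $\Theta$ to within $1/N$, and put $\hat H=H_{p_{\hat\theta}}$. Any such pair $(\hat\theta,\hat H)$ is a *local sieve estimator*. Thus the search is global only in the parameter whose dimension is fixed. Suprema over these estimators are understood in outer probability.

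### 2.3 Exactly Observed Durations

For comparison, let $U_1,\dots,U_N$ be a uniform sample, with log-likelihood $\sum_j\ln p(U_j)^2$. Let $n\to\infty$ and $n/N\to0$. Consider the region of $\mathcal S_n$ in which $p$ alternates in sign at the $n+1$ smallest observations. The log-likelihood tends to $-\infty$ at the boundary of this region, so the region contains a local maximum. All $n$ roots of that maximum tend to zero, and hence $H_p(u)\to0$ for every $u<1$.

## 3 AN INEQUALITY FOR LOCAL MAXIMA

In this section $\theta$ and the data are fixed, and $\theta$ is dropped from the notation. Let $p$ be a local maximum and $m_j=H_p(I_j)+\varepsilon$.

**LEMMA 1.** *For every $q\in\mathcal S_n$ orthogonal to $p$,*

$$\frac1N\sum_j\frac{H_q(I_j)+\varepsilon}{m_j}\le1+\frac2N\sum_j\frac{\big(\int_{I_j}pq\big)^2}{m_j^2}.\tag{2}$$

*Proof:* Along $p\cos t+q\sin t$, the mass of $I_j$ has first derivative $2\int_{I_j}pq$ and second derivative $2(H_q(I_j)-H_p(I_j))$ at $t=0$. Inequality (2) says that the second derivative of (1) is nonpositive. Q.E.D.

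The last term in (2) is small if $q$ is concentrated near one point. Indeed, since $q$ is orthogonal to $p$, the integral over $I_j$ is then negligible unless that point is close to an endpoint of $I_j$. To construct such a $q$, let $m$ be odd and put $\phi_m(x)=\sin(m\arcsin x)/(mx)$. This is a polynomial of degree $m-1$, and

$$|\phi_m(x)|\le\min(1,|mx|^{-1})\ \text{ for }|x|\le1,\qquad\phi_m(x)\ge2/\pi\ \text{ for }|x|\le1/m.\tag{3}$$

**LEMMA 2.** *For every $n\ge1$ and $s\in[0,1]$ there is a $q\in\mathcal S_n$ orthogonal to $p$ such that $|q(u)|\le C\sqrt n\,(1+n|u-s|)^{-3}$ on $[0,1]$, where $C$ is an absolute constant.*

*Proof:* Let $m$ be the largest odd integer with $4m-3\le n$, so that $n/8\le m\le n$. Choose $a,b$ with $a^2+b^2=1$ such that $\phi_m(u-s)^4(a+bm(u-s))$ is orthogonal to $p$. By (3), this polynomial is bounded by $C(1+n|u-s|)^{-3}$. Its squared norm is at least $c/m$, because $[0,1]$ contains an interval of length $1/m$ on which $|u-s|\le1/m$. Now normalize. Q.E.D.

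Let $\kappa_n$ be the largest fraction of the $I_j$ that have an endpoint, other than 0 or 1, in a common interval of length $1/n$.

**THEOREM 1.** *There is an absolute constant $C_0$ with the following property. Let $G$ be a distribution function on $[0,1]$ with density at most $L$. Suppose that $G(I_j)+\varepsilon\ge\eta>0$ for all $j$ and that $n\ge C_0L/\eta$. Then every local maximum $p$ satisfies*

$$\ell_\varepsilon(H_p)\ge\ell_\varepsilon(G)-\frac{C_0L}{n\eta}.\tag{4}$$

*Moreover, there is a distribution function $\tilde G$, depending on $p$, such that*

$$\sup_u|\tilde G(u)-G(u)|\le\frac{C_0L}n,\qquad\ell_\varepsilon(H_p)\ge\ell_\varepsilon(\tilde G)-\frac{C_0L\kappa_n}{n\eta^2}.\tag{5}$$

*Proof:* For $k=1,\dots,n$, let $q_k$ be the polynomial of Lemma 2 for $s=k/n$. Put $g_k=G(k/n)-G((k-1)/n)\le L/n$ and $\tilde G=\sum_kg_kH_{q_k}$. For $t\in[0,1]$, let $A_k$ be $[t,1]$ if $k/n\le t$, and $[0,t]$ otherwise. Then $\int_{A_k}q_k^2\le C(1+n|t-k/n|)^{-5}$, so that $|\tilde G(t)-G(t)|\le CL/n$. For large $C_0$ this gives $\tilde G(I_j)+\varepsilon\ge\eta/2$.

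The cross terms satisfy two bounds. First, $\int|q_k|\le Cn^{-1/2}$ and $\sum_k|q_k(u)|\le C\sqrt n$. By the Cauchy–Schwarz inequality, for any interval $I$,

$$\sum_kg_k\Big(\int_Ipq_k\Big)^2\le\frac Ln\sum_k\int|q_k|\int_Ip^2|q_k|\le\frac{CL}nH_p(I).\tag{6}$$

Second, orthogonality gives $|\int_0^tpq_k|=|\int_{A_k}pq_k|$. On $A_k$ we have $|u-k/n|=|u-t|+|t-k/n|$. With $\tau(t)=\int_0^1p(u)^2(1+n|u-t|)^{-3}du$, it follows that

$$\Big(\int_0^tpq_k\Big)^2\le\int_{A_k}|q_k|\int_{A_k}p^2|q_k|\le C(1+n|t-k/n|)^{-2}\tau(t).$$

The left side vanishes for $t=0$ and $t=1$. The sum of $\tau$ over all other endpoints of the $I_j$ is at most $CN\kappa_n$. Therefore

$$\frac1N\sum_j\sum_kg_k\Big(\int_{I_j}pq_k\Big)^2\le\frac{CL\kappa_n}n.\tag{7}$$

Now let

$$x_j=\frac{\tilde G(I_j)+\varepsilon}{m_j},\qquad e_j=\frac2{m_j^2}\sum_kg_k\Big(\int_{I_j}pq_k\Big)^2 .$$

Averaging (2) with weights $g_k$ yields $\sum_j(x_j-1-e_j)\le0$. By (6) and $1/m_j\le2x_j/\eta$,

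$$e_j\le\frac{CLx_j}{n\eta}\le\frac{x_j}4\tag{8}$$

for large $C_0$. If $x_j\ge4$, then $\ln x_j\le\frac34x_j-1\le x_j-1-e_j$. For the other $j$, use $\ln x_j\le x_j-1$. This gives

$$\ell_\varepsilon(\tilde G)-\ell_\varepsilon(H_p)=\frac1N\sum_j\ln x_j\le\frac1N\sum_{j:\,x_j<4}e_j.$$

In the last sum $m_j\ge\eta/8$, so (7) proves (5). Using (8) instead, together with $\ell_\varepsilon(G)-\ell_\varepsilon(\tilde G)\le CL/(n\eta)$, proves (4). Q.E.D.

The constants do not depend on the sample size or on the number of distinct intervals. Note also that only the second-order condition (2) was used.

## 4 CONSISTENCY

### 4.1 Sufficient Conditions

**Assumption 1.** The pairs $(Y_j,X_j)$ are i.i.d. and follow the ICMPH model, $\theta_0\in\Theta$, and $E\ln|I_1(\theta_0)|>-\infty$.

The last condition says that the expected log-likelihood is finite at the uniform distribution. It holds automatically for bounded covariates. The next assumption is needed only to separate $\theta$ from $H$.

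**Assumption 2.** The set $\Theta$ is compact, with $\alpha_1=0$ and $\|\beta\|=1$ on $\Theta$, and $H_0$ is strictly increasing. The index $\beta_0'X_1$ has no atoms, and its support is an interval longer than each $\alpha_{0,i+1}-\alpha_{0,i}$. Only for multiples $\beta$ of $\beta_0$ is $\beta'X_1$ a.s. a function of $\beta_0'X_1$.

**THEOREM 2.** *Let Assumption 1 hold, and let $n\to\infty$ and $\varepsilon\to0$ as $N\to\infty$. Suppose that either*

*(a) the covariates are bounded, in which case $\varepsilon=0$ is allowed, or*

*(b) $n\varepsilon\to\infty$.*

*Then $d_N(\hat\theta,\hat H)\to0$ a.s., uniformly over all local sieve estimators. If Assumption 2 also holds, then $\hat\theta\to\theta_0$ a.s. If in addition $\beta_0'X_1$ has support $\mathbb R$, then $\sup_u|\hat H(u)-H_0(u)|\to0$ a.s.*

*Proof:* Appendix.

No upper bound on $n$ and no compactness restriction on the sieve is required.

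### 4.2 Unbounded Covariates without a Floor

The identification results of Bierens (2008) use an index with support $\mathbb R$. In that case the floor cannot simply be omitted. Extreme covariates produce very short intervals, which can trap the roots of $p$ as exact observations do.

**THEOREM 3.** *Let $M=1$, $\theta_0=(0,1)$ and $\varepsilon=0$, and let $V$ be standard exponential. There is a distribution of the scalar covariate, with support $\mathbb R$ and $E\exp|X_1|<\infty$, for which Assumption 1 holds and the following is true. If $n\to\infty$ and $n\le(\ln N)/13$, then with probability tending to one there are local maxima $p_N$ at $\theta_0$ such that $H_{p_N}(u)\to0$ for every $u<1$.*

*Proof:* Appendix.

## 5 THE RATE OF CONVERGENCE

In this section $\varepsilon=0$. The covariates are nonrandom and may depend on $N$, and the $Y_j$ are independent. Let

$$r_N=n^{-1}+N^{-1/3}.$$

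**Assumption 3.** The function $H_0$ has a continuous positive density on $(0,1)$. For some constant $A$, $\|X_j\|\le A$ for all $j$, no interval of length $r_N$ contains more than $ANr_N$ of the numbers $\beta_0'X_j$, and $\Theta$ contains a point within distance $Ar_N$ of $\theta_0$.

For i.i.d. bounded covariates, the spacing condition holds with probability tending to one if $\beta_0'X_1$ has a bounded density. The set $\Theta$ may be a finite grid.

**THEOREM 4.** *Under Assumption 3, for all $n$ and $N$,*

$$E\big[\sup d_N(\hat\theta,\hat H)\big]\le C\,(n^{-1}+N^{-1/3}).$$

*The supremum is over all local sieve estimators, and $C$ depends only on $A$, $\theta_0$ and $H_0$.*

*Proof:* Appendix.

One would expect the term $n^{-1}$ to shrink when $H_0$ is smooth. For local maxima it need not, even if $H_0$ belongs to the sieve.

**THEOREM 5.** *Let $M=1$, $\theta_0=(0,1)$, $\Theta=\{\theta_0\}$ and $H_0(u)=u$. Let $n\to\infty$ and $n^4/N\to0$. There are scalar covariates $X_1,\dots,X_N$, depending on $n$ and $N$ and satisfying Assumption 3 with a fixed $A$, such that with probability tending to one some local maximum $p$ has*

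$$d_N(\theta_0,H_p)\ge c/n.$$

*Global maxima in the same design have error $O_p(N^{-1/3})=o_p(1/n)$.*

*Proof:* Appendix.

These local maxima lie close to a polynomial that oscillates with amplitude $\sqrt2$ over the range of the data, at nearly the highest frequency its order allows. Its square averages to one, which leaves a ripple of height about $1/n$ in $H_p$. The proof shows that the ripple cannot be removed without first lowering the likelihood.

## 6 FINITE-VALUED COVARIATES

If the covariates take finitely many values, then at a given $\theta$ all endpoints of the $I_j$ lie on a fixed grid $0=u_0<u_1<\dots<u_{K+1}=1$. Call the intervals $[u_{k-1},u_k]$ cells, and let $\Delta$ be the smallest cell length. In this case the error terms in Theorem 1 can be removed altogether.

**THEOREM 6.** *Let $\varepsilon=0$, $0<\nu<1$ and*

$$n\ge\frac{42}\Delta\Big(2K+3+\log_2\frac1\nu\Big).\tag{9}$$

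*Then every local maximum $p$ satisfies $\ell_0(H_p)\ge\ell_0(G)$ for every continuous distribution function $G$ that gives each cell mass at least $\nu$.*

*Proof:* Suppose that $\ell_0(G)>\ell_0(H_p)$. The function $\lambda=N^{-1}\sum_jm_j^{-1}1_{I_j}-1$ is constant on each cell, and

$$\int\lambda\,dG\ge\ell_0(G)-\ell_0(H_p)>0.$$

Hence its largest value $\lambda^*$ is positive, and $\lambda\ge-\lambda^*/\nu$. Let $J$ be a cell on which $\lambda=\lambda^*$, and let $s$ be its midpoint.

Let $m$ be the smallest odd integer with $m\Delta\ge40$. Put $D=K+1$ and $r=2D+1+\lfloor\log_2(1/\nu)\rfloor$. Consider $q(u)=\phi_m(u-s)^rR(u-s)$, where $R$ has degree at most $D$. By (9), $q\in\mathcal P_n$. As there are only $D$ cells, we can choose $R\ne0$ such that $pq$ integrates to zero over every cell. Lemma 1 then gives $\int\lambda q^2\le0$.

Scale $R$ so that $\max_{|x|\le1/m}|R(x)|=1$. Expansion in Legendre polynomials shows that, on any interval $I$,

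$$\max_IR^2\le(D+1)^2|I|^{-1}\int_IR^2.\tag{10}$$

Chebyshev's extremal inequality gives $|R(x)|\le(2m|x|)^D$ for $|x|\ge1/m$. Together with (3), these bounds yield

$$\int_Jq^2\ge\frac2m\,\frac{(2/\pi)^{2r}}{(D+1)^2},\qquad\int_{[0,1]\setminus J}q^2\le\frac2m4^D\int_{20}^\infty y^{2D-2r}dy\le\frac2m4^D20^{-r}.$$

Since $(D+1)^2\le4^D\le2^r$, the ratio of the second integral to the first is at most $(\pi^2/20)^r<2^{-r}<\nu$. Thus $\int\lambda q^2>0$, a contradiction. Q.E.D.

This comparison of a space of ascent directions with a number of constraints resembles the index arguments of Agrachev and Sarychev (1996).

Suppose that $\theta$ ranks the points $\mu_i(\theta,x)$ in the same order as the observed survival frequencies. Suppose also that these frequencies differ by at least $\nu$ from each other and from 0 and 1. Take for $G$ a distribution function through the frequencies. Then under (9), every local maximum at $\theta$ attains the saturated likelihood, and is therefore a global maximum in $(\theta,p)$ jointly.

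The proof also works with arbitrary positive weights summing to one in place of $1/N$. Apply it with the cells as observations and prescribed cell masses $v_k-v_{k-1}\ge\nu$ as weights, where $v_0=0$ and $v_{K+1}=1$. It follows that under (9) some $p\in\mathcal S_n$ satisfies $H_p(u_k)=v_k$ for all $k$. Lemma 3 of Bierens (2008) asserts SNP interpolation without a bound on the order.

## 7 CONCLUDING REMARKS

For bounded covariates, interval censoring removes the inconsistent local maxima of the SNP likelihood. The order $n$ then has a role beyond approximating $H_0$: it limits the harm that a spurious maximum can do.

Several questions remain. I have not treated local maxima in $\theta$, or constrained maxima at which a bound on the coefficients is active. Theorem 5 uses designs that depend on $n$, and it does not cover orders between $N^{1/4}$ and $N^{1/3}$. Finally, when $\Delta$ and $\nu$ are of order $1/K$, condition (9) requires $n$ of order $K^2$. The example of Theorem 5 shows only that $n$ of order $K$ may be insufficient.

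## APPENDIX: Proofs

### An entropy bound

Use the formula for $d_N$ to define a distance between any two pairs $(\theta,H)$. As $\beta$ varies, the numbers $\beta'X_j$ can be weakly ordered in at most $CN^{2\dim X}$ ways. For a given order, each vector $(H(\mu_i(\theta,X_j)))_{j\le N}$ is monotone. Monotone functions into $[0,1]$ have $L^2(Q)$ entropy at most $C/\tau$ at radius $\tau$, for every probability measure $Q$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Hence the set of all pairs $(\theta,H)$ has entropy at most

$$C(\tau^{-1}+\ln N).\tag{11}$$

This is $o(N)$. Thus the strong law of large numbers holds uniformly in $(\theta,H)$ for bounded Lipschitz functions of the fitted probabilities (ibid., Theorem 2.4.3).

### Proof of Theorem 2

Fix $\gamma\in(0,1)$, and let $G(u)=(1-\gamma)G_1(u)+\gamma u$, where $G_1$ is a piecewise linear interpolant of $H_0$. Apply (4) at $\theta_0$. In case (a) we may take $\eta$ constant, because $G(I_j)\ge\gamma|I_j|\ge c$. In case (b) take $\eta=\varepsilon$. In both cases, uniformly over the estimators,

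$$\ell_\varepsilon(\hat\theta,\hat H)\ge\ell_0(\theta_0,G)-o(1).$$

The right side converges a.s. to $E\ln G(I_1(\theta_0))$. Refine the interpolant, using dominated convergence and $\ln(\gamma|I_1|)\le\ln G(I_1)\le0$, and then let $\gamma\to0$. This gives

$$\liminf\ell_\varepsilon(\hat\theta,\hat H)\ge E\ln H_0(I_1(\theta_0))\quad\text{a.s.}\tag{12}$$

Let $\pi^0(x)$ and $\hat\pi(x)$ be the true and fitted vectors of the $M+1$ category probabilities. For fixed $b>0$ we eventually have $\ell_b\ge\ell_\varepsilon$, and the uniform strong law applies to $\ell_b$. By (12), the Kullback–Leibler divergence of $(\hat\pi+b)/(1+(M+1)b)$ from $\pi^0$, integrated over $x$, is at most $(M+1)b+o(1)$. Pinsker's inequality and $b\to0$ show that $\hat\pi\to\pi^0$ in $L^2$ of the covariate distribution. A second use of the uniform strong law gives $d_N\to0$.

Now impose Assumption 2 and fix a sample path. Every subsequence has a further subsequence along which $\hat\theta$ converges to some $\theta$, and

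$$\hat H(\mu_i(\hat\theta,x))\to H_0(\mu_i(\theta_0,x))$$

for all $i$ and all $x$ in a set of probability one. Since $H_0$ is strictly increasing and $\hat H$ is monotone, any $x,\bar x$ in this set satisfy

$$\alpha_{0,i}+\beta_0'x>\alpha_{0,l}+\beta_0'\bar x\ \Longrightarrow\ \alpha_i+\beta'x\ge\alpha_l+\beta'\bar x.\tag{13}$$

Take $i=l$. The sets $\{\beta'x:\beta_0'x=z\}$ are then ordered in $z$, so at most countably many contain more than one point. As the index has no atoms, $\beta'X_1$ is a.s. a nondecreasing function of $\beta_0'X_1$. Hence $\beta=\beta_0$.

Next, $\beta_0'(x-\bar x)$ can be taken arbitrarily close to $\alpha_{0,i+1}-\alpha_{0,i}$ on either side. Thus (13) gives $\alpha_{i+1}-\alpha_i=\alpha_{0,i+1}-\alpha_{0,i}$, and so $\theta=\theta_0$.

If the index has support $\mathbb R$, the points $\mu_1(\theta_0,x)$ are dense in $[0,1]$. Monotonicity of $\hat H$ and continuity of $H_0$ then give uniform convergence. Q.E.D.

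### Proof of Theorem 3

Here $H_0(u)=1/(1-\ln u)$. Put $U=\exp(-\exp X_1)$, so that $I_1=[0,U]$ with conditional probability $H_0(U)$, and $I_1=[U,1]$ otherwise. For $k\ge1$ let

$$s_k=10^{-6k},\qquad\pi_k=c_0\,400^{-k},\qquad P[U=s_k]=\pi_k/H_0(s_k),$$

where $c_0$ makes these atoms sum to $1/2$. Let the rest of the distribution of $U$ have density $3u(1-u)$. Then $E|\ln U|$, $E|\ln U|^{-1}$ and $E|\ln(1-U)|$ are finite, which gives the stated moment conditions.

The interval $[0,s_k]$ has probability $\pi_k$. Let $\hat\pi_k$ be its sample frequency. Since $400^{2n}/N\to0$, Chebyshev's inequality and a union bound show that

$$\hat\pi_k/\pi_k\to1,\qquad\sum_{l>k}\hat\pi_l\Big/\sum_{l>k}\pi_l\to1$$

in probability, uniformly in $k\le2n+1$.

Let $p$ be the normalized version of $\prod_{k=n+1}^{2n}(u-z_k)$, with roots in the box $10^{-5}s_k\le z_k\le s_k/8$. The roots are distinct, so they are local coordinates on $\mathcal S_n$. It suffices to show that the gradient of the log-likelihood points inward on every face of the box.

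Fix $k$, write $z=z_k$, and let $R(u)=\prod_{i\ne k}(u-z_i)$. Let $E_I$ denote expectation under the density proportional to $R^2$ on $I$. Then

$$z\frac{\partial\ell_0}{\partial z}=\frac1N\sum_jD(I_j)-D([0,1]),\qquad D(I)=-\frac{2z\,E_I[u-z]}{E_I[(u-z)^2]}.$$

There are three kinds of terms.

(i) By (10) the density is at most $n^2/|I|$, so its variance is at least $|I|^2/(12n^4)$. Hence $|D(I)|\le7n^2z/|I|$ for every $I$. The observed intervals other than the $[0,s_l]$ have integrable reciprocal length. Together with $D([0,1])$ they therefore contribute $O_p(n^2s_k)=o_p(\pi_k)$, uniformly over the box and over $k>n$.

(ii) If $I=[0,s_l]$ with $l>k$, then $2z/3\le z-u\le z$ on $I$. Hence $2\le D(I)\le3$.

(iii) Let $I=[0,s_l]$ with $l\le k$. The factors of $R$ with $i\ge l$ have roots in $[0,s_l/8]$, so their absolute values do not decrease when $u\in[0,s_l/2]$ is replaced by $u+s_l/2$. The squared product of the other factors varies over $I$ by a factor of at most $\prod_{i\ge1}(1-10^{5-6i})^{-2}<2$. Thus the upper half of $I$ has probability at least $1/3$. It follows that $E_I[u-z]\ge s_l/6-s_l/8=s_l/24$, and so

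$$-48z/s_l\le D(I)\le-z/(12s_l).$$

On the face $z=s_k/8$ these bounds give

$$z\,\partial\ell_0/\partial z\le\pi_k\big(-1/96+3/399+o_p(1)\big)<0.$$

On the face $z=10^{-5}s_k$ they give

$$z\,\partial\ell_0/\partial z\ge\pi_k\big(2/400-49\cdot10^{-5}-o_p(1)\big)>0.$$

With probability tending to one, the maximum over the box is therefore interior. All its roots are at most $s_{n+1}\to0$, so $H_p(u)\to0$ for $u<1$. Q.E.D.

### Proof of Theorem 4

Since $d_N\le\sqrt M$, we may assume that $r_N$ is small. Write $f=(\theta,H)$ and $f_0=(\theta_0,H_0)$. Let $\rho_j(f)$ be the likelihood ratio of $f$ to $f_0$ for observation $j$, and put

$$\varphi_j(f)=\ln\frac{1+\rho_j(f)}2,\qquad Z(f)=\frac1N\sum_j\big(\varphi_j(f)-E\varphi_j(f)\big).$$

The true category probabilities are bounded away from zero. By Hoeffding's inequality, $Z$ has sub-Gaussian increments with respect to $CN^{-1/2}d_N$. Dudley's entropy bound and (11) give

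$$E\sup_{d_N(f)\le r}|Z(f)|\le CN^{-1/2}\big(\sqrt r+r\sqrt{\ln N}\big).$$

Summing over dyadic values of $r$ between $N^{-1/3}$ and $\sqrt M$, we find that

$$W=\sup_f\frac{|Z(f)|}{d_N(f)+N^{-1/3}}\qquad\text{satisfies}\qquad EW\le CN^{-1/3}.$$

The inequality $\ln\rho\le2\ln((1+\rho)/2)$ and Pinsker's inequality imply

$$\ell_0(f)-\ell_0(f_0)\le2Z(f)-c\,d_N(f)^2.\tag{14}$$

Let $\theta_N\in\Theta$ be within $Ar_N$ of $\theta_0$. All points $\mu_i(\theta_N,X_j)$ and $\mu_i(\theta_0,X_j)$, $1\le i\le M$, lie in a fixed compact subinterval of $(0,1)$. Let $G$ equal $H_0$ there and be linear on either side. Theorem 1 applies at $\theta_N$ with constant $L$ and $\eta$, and with $\kappa_n\le Cr_N$.

By (5), each local sieve estimator $\hat f$ satisfies $\ell_0(\hat f)\ge\ell_0(\tilde f)-Cr_N^2$ for some $\tilde f=(\theta_N,\tilde G)$ whose category probabilities are all within $Cr_N$ of the true ones. For any fixed pair with this property, $\ln\rho_j=2\varphi_j+O(r_N^2)$. Also $E\varphi_j=O(r_N^2)$, because $E\rho_j=1$. Hence

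$$\ell_0(\tilde f)-\ell_0(f_0)\ge2Z(\tilde f)-Cr_N^2.$$

Combining this with (14) gives $d_N(\hat f)^2\le CW(d_N(\hat f)+r_N)+Cr_N^2$. Thus $d_N(\hat f)\le C(W+r_N)$, simultaneously for all $\hat f$. Q.E.D.

### Proof of Theorem 5

A global maximum has likelihood at least $\ell_0(f_0)$, so (14) gives the last assertion.

For the construction, substitute $u=\sin^2(t/2)$, so that $du=\frac12\sin t\,dt$. The interval $1/4\le u\le3/4$ corresponds to $\mathcal T=[\pi/3,2\pi/3]$. Functions of $u$ will also be regarded as functions of $t$, but norms and inner products refer to $du$. For $q\in\mathcal P_n$, the function $q^*=q\sin t$ is a trigonometric polynomial of degree at most $n+1$, and $\int_{-\pi}^\pi q^{*2}dt\le4\|q\|^2$.

The idea is to construct an oscillating polynomial first, and then a design for which it is nearly stationary and has enough curvature to trap a local maximum.

**Step 1. An envelope.** For odd smooth $g$ with support in $(-1/4,1/4)$, let $R_g(x)=\int g(v)(x-v)^{-1}dv$. This is an even function. Letting $g$ approach odd derivatives of a point mass shows that the closure of the $R_g$ in $C^4[1/2,1]$ contains $x^{-2},x^{-4},\dots$. By Weierstrass' theorem the $R_g$ are therefore dense.

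A dense subspace is also dense in each closed affine subspace of finite codimension. So we can choose $g$ such that $R_g$ is positive on $[1/2,1]$, matches $\frac\pi2\sqrt{1-x^2}$ to fourth order at $x=1/2$, and satisfies $\int_0^{\pi/3}R_g(\cos t)dt=\pi/4$. Define

$$\Omega(t)=\begin{cases}R_g(\cos t)&\text{if }|\cos t|\ge1/2,\\ \frac\pi2|\sin t|&\text{otherwise.}\end{cases}$$

Then $\Omega$ is positive, even, $\pi$-periodic and $C^4$, with mean one.

Let $\omega_k$ be the Fourier coefficients of $\ln\Omega$, and put

$$\Gamma(t)=\exp\Big(\frac{\omega_0}2+\sum_{k\ge1}\omega_ke^{ikt}\Big)=\sum_{k\ge0}\gamma_ke^{ikt}=\sqrt{\Omega(t)}\,e^{i\vartheta(t)},$$

where $\vartheta(t)=\sum_{k\ge1}\omega_k\sin kt$. Fourier series with $\sum(1+|k|^3)|c_k|<\infty$ form a Banach algebra, which contains $\ln\Omega$, $\vartheta$, $\Gamma$ and $1/\Gamma$. The $\gamma_k$ are real, vanish for odd $k$, and satisfy $\sum\gamma_k^2=1$. Also $\vartheta(\pi/2)=0$.

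For $|z|<1$,

$$R_g\big((z+1/z)/2\big)=2\sum_{k\ge1}z^k\int_0^\pi g(\cos s)\sin ks\,ds.$$

The coefficients are real and decrease faster than any power of $k$. Let $\Phi(t)$ be the boundary value at $z=e^{it}$. It has only positive frequencies, and it equals $\Omega$ where $|\cos t|\ge1/2$.

Put $\zeta=1-\Phi/\Omega$. This $C^4$ function vanishes on $[0,\pi]\setminus\mathcal T$. It does not vanish identically on $\mathcal T$, because $\Phi$ has mean zero. Moreover,

$$\zeta\bar\Gamma=\bar\Gamma-\Phi/\Gamma=\sum_{k\in\mathbb Z}\gamma_ke^{-ikt},\tag{15}$$

where the $\gamma_k$ with $k\ge0$ are unchanged and (15) defines real $\gamma_k$ for $k<0$.

**Step 2. The polynomial.** Let $\varrho_k(u)=\sqrt{2k+1}\,P_k(1-2u)$ be the orthonormal Legendre polynomials. Their classical expansion (Szegő, 1975, Section 8.21) gives, uniformly on $\mathcal T$,

$$\varrho_k=\frac2{\sqrt{\pi\sin t}}\cos\Big(\big(k+\tfrac12\big)t-\frac\pi4-\frac{\cot t}{8k}\Big)+O(k^{-2}).$$

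Let $p\in\mathcal S_n$ be the normalized version of $\sum_{0\le k\le n/2}\gamma_k\varrho_{n-k}$. The normalizing factor is $1+O(n^{-6})$. Define

$$\psi(t)=\big(n+\tfrac12\big)t-\frac\pi4-\frac{\cot t}{8n}-\vartheta(t).$$

On $\mathcal T$ we have $\psi'=n+O(1)$, $\psi''=O(1)$ and

$$p=\sqrt2\cos\psi+O(n^{-2}).\tag{16}$$

By symmetry $H_p(1/2)=1/2$, and $\psi(\pi/2)=n\pi/2$. Two integrations by parts give, on $\mathcal T$,

$$H_p(u)-u=\frac{\sin t\,\sin2\psi}{4n}+O(n^{-2}).\tag{17}$$

Let $f=\sqrt2\,\mathrm{Re}(\zeta e^{i\psi})$ on $\mathcal T$ and $f=0$ elsewhere, and let $\tilde p=\sum_{|k|\le n/2}\gamma_k\varrho_{n-k}$. By (15), $\tilde p=f+O(n^{-2})$ on $\mathcal T$. Two integrations by parts and Parseval's identity give

$$\|f\|^2=\frac1\pi\int_0^\pi|\zeta|^2\Omega\,dt+O(n^{-2})=\|\tilde p\|^2+O(n^{-2}).$$

Thus the integral of $\tilde p^2$ outside $\mathcal T$ is $O(n^{-2})$, and $\|\tilde p-f\|=O(1/n)$. The projection of $\tilde p$ on $\mathcal P_n$ is $p$, up to the normalizing factor. Hence

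$$|\langle f-p,q\rangle|\le Cn^{-1}\|q\|,\qquad q\in\mathcal P_n.\tag{18}$$

**Step 3. A step function.** Let

$$b_1=1_{[\pi/8,\,5\pi/8]},\qquad b_2=1_{[3\pi/8,\,7\pi/8]},\qquad b_3=-1_{[-\pi/8,\,\pi/8]},$$

with $\pi$-periodic extensions $\bar b_l$. Each jump occurs at an odd multiple $x$ of $\pi/8$ and has the sign of $\sin2x$.

The function $\bar b_l(x)\cos x$ has only odd harmonics, and the $r$-th has size $O(1/r)$. Its first harmonic is $\mathrm{Re}(\hat b_le^{ix})$, where $\hat b_l=\frac2\pi\int b_l(x)\cos x\,e^{-ix}dx$. The numbers $\hat b_1$ and $\hat b_2$ are non-real conjugates with positive real part, and $\hat b_3<0$. These three numbers span $\mathbb C$ with nonnegative coefficients. We can therefore write $\zeta=\sum_l\chi_l\hat b_l$ on $[0,\pi]$, with Lipschitz functions $\chi_l\ge0$ that vanish where $\zeta$ does.

Define $t_i\in\mathcal T$ by $\psi(t_i)=i\pi/8$, and let $v_i=\sin^2(t_i/2)$. Put $F=0$ outside $\mathcal T$, and on $\mathcal T$ let

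$$F=\sum_k\sum_{l=1}^3\chi_l(t_{8k})\,b_l(\psi-k\pi),$$

where $k$ runs over the integers with $[k\pi-\pi,k\pi+\pi]\subset\psi(\mathcal T)$. Then $F=\sum_l\chi_l\bar b_l(\psi)+O(1/n)$ uniformly.

Let $J_i$ be the jump of $F$ at $v_i$. It vanishes for even $i$, and by (17) a nonzero $J_i$ has the sign of $H_p(v_i)-v_i$ for large $n$. Jumps at the same point do not cancel, so

$$|J_i|\le C,\qquad\sum_i|J_i|\ge cn.\tag{19}$$

Expand $Fp$ into harmonics of $\psi$, using (16). Up to $O(1/n)$, the first harmonics sum to $f$. For $r\ge3$ write $\chi_le^{ir\psi}=a(t)e^{irnt}$, where $a$ is supported in $\mathcal T$ and has Lipschitz constant $O(r)$. The integral of this function against $q^*$ involves only Fourier coefficients of $a$ at frequencies of absolute value at least $rn/2$. It is therefore $O(\|q\|/n)$.

Sum these bounds with weights $O(1/r)$ over $r\le n^2$. The remaining harmonics have total norm $O(1/n)$. Together with (18), this yields

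$$\Big|\int_0^1(F-1)pq\,du\Big|\le C\,\frac{\ln n}n\,\|q\|,\qquad q\in\mathcal P_n.\tag{20}$$

**Step 4. A sampling inequality.** For $q\in\mathcal P_n$ let $a_k=\int_{v_{4k}}^{v_{4k+4}}pq\,du$. I claim that there is a constant $B_0$ such that, for large $n$,

$$\int_0^1Fq^2du\le\frac12\|q\|^2+B_0n\sum_ka_k^2.\tag{21}$$

The function $F$ is bounded, and for large $n$ we have $|F|\le1/4$ outside a fixed compact interval $\mathcal T'$ in the interior of $\mathcal T$. Define

$$S(t)=\sup_{x\in\mathbb R}\frac{|q^*(t+x/n)|}{1+|x|}.$$

For a smooth function $y$ one has $\sup y^2/(1+|x|)^2\le C\int(y^2+y'^2)(1+x^2)^{-1}dx$. Integrating over $t$ and using Parseval's identity gives $\int_0^\pi S^2dt\le C\|q\|^2$.

It therefore suffices to prove the following. For every $\tau>0$ there is an $R$ such that, for all $n\ge R^2$, $q\in\mathcal P_n$ and $t\in\mathcal T'$,

$$q^*(t)^2\le\tau S(t)^2+Rn^2\sum_{k:\,|t_{4k}-t|\le R/n}a_k^2.\tag{22}$$

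Indeed, integrating (22) over $\mathcal T'$ with small $\tau$ gives (21).

Suppose that (22) fails along a sequence with $R\to\infty$. Scale $q$ so that $S(t)=1$, and put $y_n(z)=q^*(t+z/n)$. Then $y_n(0)^2>\tau$, and $n^2\sum a_k^2\le1/R$ for the sum in (22). The Phragmén–Lindelöf principle gives

$$|y_n(z)|\le C(1+|z|)\,e^{(1+1/n)|\mathrm{Im}\,z|}.$$

Along a subsequence, $y_n$ converges locally uniformly to an entire function $y$ with $y(0)\ne0$, and $\psi(t)$ converges modulo $2\pi$ to some $x_0$.

By (16), $y(x)\cos(x+x_0)$ integrates to zero between any two consecutive points with $x+x_0\in\frac\pi2\mathbb Z$. So it has a primitive $\Psi\not\equiv0$ that vanishes at all these points, and at least doubly at every second one. This gives at least $6\sigma/\pi-O(1)$ zeros in $|z|\le\sigma$. By Jensen's formula, the mean of $\ln|\Psi|$ on $|z|=\sigma$ is at least $6\sigma/\pi-O(\ln\sigma)$. But $|\Psi(z)|\le C(1+|z|)^2e^{2|\mathrm{Im}\,z|}$, so this mean is at most $4\sigma/\pi+O(\ln\sigma)$. The contradiction proves (22).

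**Step 5. The design.** Let $h_i=H_p(v_i)$ and $B=32B_0$, and define

$$w_i=\begin{cases}J_ih_i(1-h_i)/(h_i-v_i)&\text{if }i\text{ is odd},\\ Bn&\text{if }i\text{ is a multiple of }4,\\ 0&\text{otherwise.}\end{cases}$$

By (17) and (19), $0\le w_i\le Cn$, and $w=\sum_iw_i$ is of exact order $n^2$.

Place $N_i$ observations at the covariate value $\ln(-\ln v_i)$, where $N_i$ is $Nw_i/w$ rounded up or down so that $\sum_iN_i=N$. The $v_i$ have spacing of order $1/n$, and $N_i/N\le C/n$. Thus Assumption 3 holds with a fixed $A$. Put $w_i'=wN_i/N=w_i+O(n^2/N)$. By (17) and (19),

$$w\,d_N(\theta_0,H_p)^2=\sum_iw_i'(h_i-v_i)^2\ge c.\tag{23}$$

Let $\hat v_i$ be the fraction of the observations at $v_i$ whose interval is $[0,v_i]$. Then

$$w\,\ell_0(H)=\sum_iw_i'\big[\hat v_i\ln H(v_i)+(1-\hat v_i)\ln(1-H(v_i))\big].$$

Each bracket has second derivative at most $-1$ in $H(v_i)$.

Put $\xi_i=\hat v_i-v_i$ for odd $i$ and $\xi_i=\hat v_i-h_i$ for even $i$. At $H=H_p$, the derivative of $w\ell_0$ with respect to $H(v_i)$ is

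$$-J_i+\frac{w_i'\xi_i}{h_i(1-h_i)}+O(n/N).$$

Since $h_i-v_i=O(n^{-2})$ when $i$ is a multiple of 4,

$$E\sum_iw_i'\xi_i^2=O(n^3/N+n^{-2})=o(1/n).$$

**Step 6. Trapping a local maximum.** For $p+q\in\mathcal S_n$ let $\Delta_i=H_{p+q}(v_i)-h_i$. Summation by parts and $\|p+q\|=\|p\|$ give

$$-\sum_iJ_i\Delta_i=\int_0^1(F-1)(2pq+q^2)\,du.$$

Use the bound on the second derivatives, and absorb the terms in $\xi_i$ by the Cauchy–Schwarz inequality. Uniformly in $q$, this yields

$$w\big(\ell_0(H_{p+q})-\ell_0(H_p)\big)\le\int_0^1(F-1)(2pq+q^2)\,du-\frac14\sum_iw_i'\Delta_i^2+o_p(1/n).$$

Now $\Delta_{4k+4}-\Delta_{4k}=2a_k+a_k'$, where $a_k'=\int_{v_{4k}}^{v_{4k+4}}q^2du$ and $\sum_ka_k'^2\le\|q\|^4$. As $(2a+a')^2\ge2a^2-a'^2$, for large $n$ we have

$$\sum_iw_i'\Delta_i^2\ge\frac{Bn}8\sum_k(2a_k+a_k')^2\ge\frac{Bn}4\sum_ka_k^2-\frac{Bn}8\|q\|^4.$$

Apply this to half of the quadratic term, and insert (20) and (21). The result is

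$$w\big(\ell_0(H_{p+q})-\ell_0(H_p)\big)\le C\frac{\ln n}n\|q\|-\frac12\|q\|^2+Bn\|q\|^4-\frac18\sum_iw_i'\Delta_i^2+o_p(1/n).\tag{24}$$

On the boundary of the cap $\|q\|^2\le1/(4Bn)$, the right side of (24) is at most $-1/(16Bn)+o_p(1/n)$. With probability tending to one, the maximum over the cap is therefore interior, and so it is a local maximum on $\mathcal S_n$.

At that maximum the left side of (24) is nonnegative, which forces $\sum_iw_i'\Delta_i^2=o_p(1)$. By (23) and the triangle inequality, its error $d_N$ is at least $c/\sqrt w\ge c/n$. Q.E.D.
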